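# On the Limits of Weighted Multivariate Sign Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Weighting spatial signs by an affine invariant function of the data, such as a data depth, has been proposed as a remedy for the low efficiency of sign-based principal components. We determine how far this remedy can go for elliptical data with known center in fixed dimension $p\ge2$, measuring error by the mean squared angle of the first principal component. The weights are nonnegative and may depend on the whole sample in any affine invariant way. There is a threshold in the condition number of the scatter matrix, of exact order $\{n/(\log n)^p\}^{2/(p-1)}$. Below it, when the top eigenvalue is at least four times the second, explicit weights are asymptotically as accurate as Tyler's estimator, or as the sample covariance matrix at normal data. Above it there is a one-spike model at which the efficiency of every weighting tends to zero polynomially in $n$. For stronger spikes equal weights become asymptotically optimal, and for the strongest every weighting has the limit law of a single observation. At normal data, halfspace, Mahalanobis and projection depth weights are strictly worse than equal weights once the sample and the spike are both large.

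## 1 Introduction

The spatial sign of $x\in\mathbb R^p$ about a center $\mu\ne x$ is the unit vector $S(x;\mu)=(x-\mu)/|x-\mu|$. Observations $X_1,\dots,X_n$ and nonnegative weights summing to one give the *weighted sign covariance matrix*

$$T_w=\sum_{i=1}^n w_i\,S(X_i;\mu)S(X_i;\mu)^T .$$

Equal weights give the sign covariance matrix (SCM), whose eigenvectors are widely used for robust principal component analysis (Locantore et al., 1999; Taskinen et al., 2012). Magyar and Tyler (2014) proved that at elliptical distributions the SCM is asymptotically dominated by the estimator of Tyler (1987). They also showed that its relative efficiency tends to zero as one eigenvalue comes to dominate the others.

To recover the lost efficiency, Majumdar and Chatterjee (2019) proposed $w_i\propto W^2(X_i,\mathbb F_n)$, where $W$ is a transformation of an affine invariant depth and $\mathbb F_n$ is the empirical distribution. They report gains in simulations with three depths, at a scatter matrix with condition number 4. Their asymptotic variance is that of the population weights $W(X_i,\mathbb F)$. Those weights are independent of the signs, so that variance equals $\mathbb EW^4/(\mathbb EW^2)^2\ge1$ times the variance for the SCM. A first-order gain can therefore come only from the way the weights depend on the sample.

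In this paper we leave that dependence unrestricted, and ask what the best affine invariant weights can achieve. The center is known and $p\ge 2$ is fixed. The criterion is the mean squared prediction angle (MSPA) of the leading eigenvector, as in the simulations of Majumdar and Chatterjee. Write

$$\Sigma_\delta=\operatorname{diag}(1,\delta^2,\dots,\delta^2),\qquad 0<\delta\le\tfrac12,\qquad N=n\delta^{p-1}.$$

For large $n$ and small $\delta$, the MSPA at $\Sigma_\delta$ has order $\delta/n$ for the SCM and asymptotic order $\delta^2/n$ for Tyler's estimator. Our main lower bound, valid for every $n$, every such $\delta$ and all affine invariant weights, is

$$\operatorname{MSPA}(T_w;\Sigma_\delta)\ \ge\ c\,\frac{\delta}{n}\,\exp(-CN^{1/p}).$$

A construction shows that this bound locates the threshold for efficient weighting to within a constant factor. As $n\to\infty$, the results at $\Sigma_\delta$ are as follows.

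| Regime | What affine invariant weights can do | Theorem |
|---|---|---|
| $N\ge C(\log n)^p$ | Some weights match Tyler's estimator | 4.1 |
| $N\le c_\epsilon(\log n)^p$ | None improve on the SCM by more than a factor $O(n^\epsilon)$ | 3.2, 5.1 |
| $N\to0$ | The SCM is asymptotically optimal, with the exact constant | 5.1 |
| $n\delta\to0$ | All have the limit law of one observation | 6.1 |

The closest earlier result is that of Magyar and Tyler, which concerns equal weights and a fixed scatter matrix. Raymaekers and Rousseeuw (2019) and Leyder et al. (2023) study particular weights based on Euclidean distances, and Croux et al. (2010) iterate the SCM. These procedures lie outside our class. We know of no earlier lower bound that holds for all affine invariant weights.

Our tools come from numerical integration on the sphere. Averaging a squared error over rotations is the method of Beck (1984). Lemma 3.1 adapts the positivity argument of Delsarte et al. (1977) and the covering argument of Yudin (1995). For the effect of holes on cubature error, see also Brauchart et al. (2015). The construction uses the positive cubature theorem of Mhaskar et al. (2001). Cubature on random nodes is studied by Ehler et al. (2019) and Neumayer et al. (2026).

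Section 2 expands the error in spherical harmonics, and Section 3 proves the lower bound. Section 4 gives the construction and the threshold. Section 5 compares general weights and depth weights with equal weights, Section 6 treats the strongest spikes, and Section 7 concludes. Supporting calculations are in the supplementary material.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{cond}$ for the condition number. The uniform probability on the unit sphere of $\mathbb R^p$ is $\sigma$. Positive constants $c,C$ may change from line to line, and depend only on $p$ unless stated otherwise. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 2 The Weighted Sign Covariance Matrix under a Spike

### 2.1 Model and weights

Take $\mu=0$. Let $X_i=\Sigma^{1/2}Z_i$ and $Z_i=R_iU_i$, where the $U_i$ have law $\sigma$, the $R_i>0$ are identically distributed, and all these variables are independent. The eigenvalues of $\Sigma$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$. After a rotation we may assume that $\Sigma$ is diagonal with leading eigenvector $e_1$.

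A *weight rule* is a Borel function $w=(w_1,\dots,w_n)$ of the sample satisfying the following conditions.

**(A1)** $w_i\ge0$ and $\sum_iw_i=1$.

**(A2)** $w(AX_1,\dots,AX_n)=w(X_1,\dots,X_n)$ for every nonsingular $A$.

No continuity or convergence is required. In the lower bounds, the rule may be tuned to $n$, to $\delta$ and to the law of $R_1$.

For a positive semidefinite matrix $T$, let $\theta(T)\in[0,\pi/2]$ be the angle between a leading eigenvector of $T$ and the line through $e_1$. Ties may be broken in any measurable way. Put $\operatorname{MSPA}(T;\Sigma)=\mathbb E\,\theta(T)^2$.

By (A2), $w$ is a rotation invariant function of $Z_1,\dots,Z_n$, and its law does not depend on $\Sigma$. Hence, for any random orthogonal matrix $O$ independent of the data,

$$(w,U_1,\dots,U_n)\overset d=(w,OU_1,\dots,OU_n).\tag{1}$$

Taking $O$ Haar distributed gives

$$\mathbb E\sum_iw_i\phi(U_i)=\int\phi\,d\sigma\qquad\text{for every Borel }\phi\ge0.\tag{2}$$

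**Lemma 2.1.** *Let $T=\begin{pmatrix}T_{11}&b^T\\ b&B\end{pmatrix}$ be positive semidefinite, with $T_{11}$ scalar, and let $(\hat t,\hat y)$ be a leading unit eigenvector. Then $|b|\le\|T\|\sin\theta(T)$. If $T_{11}>\|B\|$, then*

$$\hat y/\hat t=(\|T\|\,\mathbb I-B)^{-1}b,\qquad \tan\theta(T)\le\frac{|b|}{T_{11}-\|B\|}.$$

*Proof.* The matrix $\|T\|\mathbb I-T$ has norm at most $\|T\|$ and annihilates $(\hat t,\hat y)$. Thus $|b|\le|(\|T\|\mathbb I-T)e_1|\le\|T\|\sin\theta(T)$. The rest follows from the lower block of the eigenvector equation and $\|T\|\ge T_{11}$. ∎

Write points of the sphere as $u=(t,y)\in\mathbb R\times\mathbb R^{p-1}$, and put $U_i=(t_i,y_i)$. At $\Sigma_\delta$, the blocks of $T_w$ satisfy

$$b=\sum_iw_if(U_i),\qquad f(t,y)=\frac{\delta\,t\,y}{t^2+\delta^2|y|^2},\qquad 1-T_{11}=\operatorname{tr}B=\sum_i\frac{w_i\,\delta^2|y_i|^2}{t_i^2+\delta^2|y_i|^2}.$$

Since $\sigma(|t|\le r)\le Cr$ for all $r>0$, equation (2) gives

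$$\mathbb E\operatorname{tr}B\le\int\min(1,\delta^2/t^2)\,d\sigma\le C\delta.\tag{3}$$

### 2.2 Harmonic expansion of the error

We use standard facts on spherical harmonics (Dai and Xu, 2013, Chapter 1). The harmonics of degree $k\ge1$ form a space of dimension $d_k\asymp k^{p-2}$. Its reproducing kernel is $d_kP_k(u^Tu')$, where $P_k$ is a polynomial of degree $k$ with $|P_k|\le P_k(1)=1$ on $[-1,1]$. In particular,

$$D_k=\sum_{i,j}w_iw_jP_k(U_i^TU_j)\ge0 .$$

Let $a_k$ be the squared $L^2(\sigma)$ norm of the degree $k$ component of $f$, summed over its $p-1$ coordinates. The function $f$ is even and has mean zero. **All sums over $k$ below run over even $k\ge2$.**

**Lemma 2.2.** *Put $Q=\sum_ka_kD_k$. Every weight rule satisfies $\operatorname{MSPA}(T_w;\Sigma_\delta)\ge\mathbb E|b|^2=\mathbb EQ$.*

*Proof.* The inequality follows from Lemma 2.1, because $\|T_w\|\le\operatorname{tr}T_w=1$. For Haar distributed $O$, Schur orthogonality gives $\mathbb E f(Ou)^Tf(Ou')=\sum_ka_kP_k(u^Tu')$. Apply (1) and integrate over $O$ first. ∎

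**Lemma 2.3.** *For $0<\delta\le1/2$ and even $k\ge2$,*

$$c\,\delta^2e^{-4k\delta}\le a_k\le C\delta^2.$$

*Moreover $\sum_ka_k\le C\delta$, and as $\delta\to0$,*

$$\delta^{-1}\sum_ka_k\to\omega_p=\frac{\sqrt\pi\,\Gamma(p/2)}{2\,\Gamma((p-1)/2)}.$$

The proof is in Supplement A. The lemma says that the error is spread over about $1/\delta$ degrees. To be efficient, the weights must make $D_k$ small in all of them.

## 3 A Lower Bound for All Affine Invariant Weights

There are two obstructions to making many $D_k$ small: the sample has only $n$ points, and it leaves holes on the sphere. For an integer $m\ge1$, put $\mathcal D_m=\sum_{k\le2pm}d_kD_k$.

**Lemma 3.1.** *For any unit vectors $U_1,\dots,U_n$ and any probability vector $w$,*

1. $\mathcal D_m\ge c\,m^{p-1}|w|^2-1$;
2. $\mathcal D_m\ge\frac19\,\sigma\{x:\ 1-(x^TU_i)^2\ge C_1m^{-2}\text{ for all }i\}$*, where $C_1$ depends only on $p$.*

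*Proof.* Define $q(\cos\phi)=(\sin m\phi/\sin\phi)^{2p}$. This is a nonnegative even polynomial of degree $2p(m-1)$, with $q(1)=m^{2p}$. On $[0,\pi/2]$ we have $|\sin m\phi/\sin\phi|\le\min\{m,\pi/(2\phi)\}$, and the ratio is at least $2m/\pi$ for $\phi\le1/m$. Integration against $\sin^{p-2}\phi\,d\phi$ gives

$$I_0=\int q(t)\,d\sigma\asymp m^{p+1},\qquad 0<I_2=\int(1-t^2)q(t)\,d\sigma\le Cm^{p-1}.$$

Any even polynomial $H$ of degree at most $2pm$ with $\int H(t)\,d\sigma=1$ has an expansion

$$H=1+\sum_{k\le2pm}h_kd_kP_k,\qquad |h_k|=\Big|\int H(t)P_k(t)\,d\sigma\Big|\le\int|H(t)|\,d\sigma.$$

For part 1 take $H=q/I_0$, so that $|h_k|\le1$. Since $H\ge0$,

$$1+\mathcal D_m\ge\sum_{i,j}w_iw_jH(U_i^TU_j)\ge H(1)|w|^2\ge cm^{p-1}|w|^2.$$

For part 2 take

$$H(t)=\{2I_2/I_0-(1-t^2)\}\,q(t)/I_2.$$

Its integral is $1$, and $|h_k|\le3$. Choose $C_1$ so that $2I_2/I_0\le C_1m^{-2}$ for all $m$. On the set in part 2 we then have $\sum_iw_iH(x^TU_i)\le0$. The measure of that set is therefore at most

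$$\int\Big\{\sum_iw_iH(x^TU_i)-1\Big\}^2d\sigma(x)=\sum_{k\le2pm}h_k^2d_kD_k\le9\,\mathcal D_m.\qquad∎$$

**Theorem 3.2.** *For every $n\ge1$, every $0<\delta\le1/2$, every radial law and every weight rule,*

$$\operatorname{MSPA}(T_w;\Sigma_\delta)\ge c\,\frac\delta n\exp\{-C(n\delta^{p-1})^{1/p}\}.$$

*Proof.* By Lemma 2.2 it suffices to bound $\mathbb EQ$. Lemma 2.3 and $d_k\le Ck^{p-2}$ give, for every $m\ge1$,

$$Q\ge c\,\delta^2m^{2-p}e^{-8pm\delta}\,\mathcal D_m.\tag{4}$$

Take first $m=\lceil1/\delta\rceil$. Part 1 of Lemma 3.1 gives the deterministic inequality

$$nQ/\delta\ge c\,n|w|^2-CN.\tag{5}$$

Since $n|w|^2\ge1$, this proves the theorem when $N\le N_0$, for a small constant $N_0=N_0(p)$.

Now let $N>N_0$, and take $m=\lceil LN^{1/p}/\delta\rceil$. For a unit vector $x$, the set $\{u:1-(x^Tu)^2<C_1m^{-2}\}$ has measure $s\le Cm^{1-p}$. Since $m\ge LN_0^{1/p}$, we can fix $L=L(p)$ so that $s\le1/2$. Part 2 of Lemma 3.1 holds for all weights simultaneously, so Fubini's theorem gives

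$$\mathbb E\mathcal D_m\ge\tfrac19(1-s)^n\ge\tfrac19e^{-2ns}.$$

Finally, $m\asymp N^{1/p}/\delta$, and hence

$$ns\le CN^{1/p},\qquad m\delta\le CN^{1/p},\qquad\delta^2m^{2-p}\asymp\frac\delta nN^{2/p}\ge c\,\frac\delta n.$$

Substitution in (4) completes the proof. ∎

**Remark.** A hole of radius $1/m$ has probability about $\exp(-Cnm^{1-p})$, and its effect on the error is damped by $\exp(-Cm\delta)$. Balancing the two exponents produces the power $1/p$.

## 4 Efficient Weights and the Threshold

### 4.1 Benchmark estimators

Let $\hat V$ be a positive definite scatter estimator that is affine equivariant up to scale, so that $\hat V(AX)\propto A\hat V(X)A^T$. Let $V_0$ be $\hat V(Z_1,\dots,Z_n)$ normalized to trace $p$. Then $\hat V\propto\Sigma^{1/2}V_0\Sigma^{1/2}$. Call $\hat V$ a *benchmark* if the following hold as $n\to\infty$.

**(B1)** $\mathbb P\{\operatorname{cond}(V_0)>2\}=O(n^{-4})$.

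**(B2)** $n\,\mathbb E(V_0)_{12}^2$ is bounded away from $0$ and $\infty$.

Tyler's estimator is a benchmark for every radial law. The sample covariance matrix is a benchmark at normal data, where it is the maximum likelihood estimator. Both facts are checked in Supplement B. In this section, constants in bounds that use (B1) or (B2) may depend on the benchmark.

### 4.2 Construction of the weights

We use the following theorem of Mhaskar et al. (2001). There is $c_0=c_0(p)>0$ such that, if every point of the sphere lies within geodesic distance $c_0/\ell$ of a finite set, then some probability vector on that set integrates all polynomials of degree at most $\ell$ exactly with respect to $\sigma$.

Put

$$\hat U_i=\frac{\hat V^{-1/2}X_i}{|\hat V^{-1/2}X_i|},\qquad m_n=\big\lfloor c_1(n/\log n)^{1/(p-1)}\big\rfloor,$$

where $c_1=c_1(p)$ is fixed in the proof below. Among the probability vectors satisfying

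$$\sum_iw_iP(\hat U_i)=\int P\,d\sigma\qquad\text{for all polynomials }P\text{ of degree at most }2m_n,\tag{6}$$

let $w^*$ be the one of least Euclidean norm. If there is none, use equal weights.

This is a quadratic program, and its solution is a semialgebraic, hence Borel, function of the $\hat U_i$. A linear map of the data changes all the $\hat U_i$ by a common orthogonal matrix, which leaves (6) unchanged. Thus $w^*$ is a weight rule. It uses no knowledge of $\Sigma$.

### 4.3 The threshold

Define

$$\mathcal C(\kappa)=\{\Sigma:\ 4\lambda_2\le\lambda_1\le\kappa\lambda_p\},\qquad\kappa_n=\Big\{\frac n{(\log n)^p}\Big\}^{2/(p-1)}.$$

**Theorem 4.1.** *Let $\hat V$ be a benchmark.*

*(a) There is $c_*=c_*(p)>0$ such that*

$$\sup_{\Sigma\in\mathcal C(c_*\kappa_n)}\left|\frac{\operatorname{MSPA}(T_{w^*};\Sigma)}{\operatorname{MSPA}(\hat V;\Sigma)}-1\right|\to0 .$$

*(b) For every $\epsilon>0$ there is $C_*=C_*(p,\epsilon)$ such that, for $\delta^{-2}=C_*\kappa_n$ and all large $n$,*

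$$\sup_w\frac{\operatorname{MSPA}(\hat V;\Sigma_\delta)}{\operatorname{MSPA}(T_w;\Sigma_\delta)}\le n^{\epsilon-1/(p-1)},$$

*where the supremum is over all weight rules. This $\Sigma_\delta$ belongs to $\mathcal C(\kappa)$ for every $\kappa\ge C_*\kappa_n$.*

Thus a constant factor in the condition number separates full efficiency from a polynomial loss.

*Proof of (a).* Put $\kappa=c_*\kappa_n$, and let $\Sigma\in\mathcal C(\kappa)$.

*Step 1: the system (6) has a solution.* A net argument bounds the probability that the $U_i$ have covering radius greater than $r$ by $Cr^{1-p}\exp(-cnr^{p-1})$. For $r=C_2(\log n/n)^{1/(p-1)}$ with $C_2=C_2(p)$ large, this is $O(n^{-4})$. Let $\mathcal A$ be the event that the covering radius is at most $r$ and $\operatorname{cond}(V_0)\le2$. Then $\mathbb P(\mathcal A^c)=O(n^{-4})$, uniformly in $\Sigma$.

We have $\hat U_i=AU_i/|AU_i|$, where $A=\hat V^{-1/2}\Sigma^{1/2}$ and $A^TA\propto V_0^{-1}$. On $\mathcal A$, the map $u\mapsto Au/|Au|$ is a $\sqrt2$-Lipschitz bijection of the sphere. So the $\hat U_i$ have covering radius at most $\sqrt2\,r$. With $c_1=c_0/(3C_2)$, the cubature theorem solves (6) on $\mathcal A$.

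*Step 2: approximation of $T_{w^*}$.* On $\mathcal A$, the Courant–Fischer formula shows that the eigenvalues $\hat\lambda_j$ of $\hat V$ satisfy $\hat\lambda_1\ge2\hat\lambda_2$ and $\hat\lambda_1\le2\kappa\hat\lambda_p$. Scale $\hat V$ so that they lie in $[1,2\kappa]$, and put

$$F(u)=\frac{\hat V^{1/2}uu^T\hat V^{1/2}}{u^T\hat Vu},\qquad\Xi=\int F\,d\sigma.$$

Then $T_{w^*}=\sum_iw_i^*F(\hat U_i)$ and $\|F(u)\|=1$. The shifted Chebyshev polynomial $\pi$ of degree $m_n$, normalized by $\pi(0)=1$, satisfies

$$\max_{[1,2\kappa]}|\pi|\le2\Big(\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}\Big)^{m_n}\le2e^{-m_n\sqrt{2/\kappa}}.$$

The entries of $\{1-\pi(u^T\hat Vu)\}F(u)$ are polynomials of degree at most $2m_n$, so (6) integrates them exactly. With $c_*=c_1^2/8$ and $n$ large, it follows that

$$\|T_{w^*}-\Xi\|\le4e^{-m_n\sqrt{2/\kappa}}\le4n^{-2}.$$

*Step 3: the eigenvalue gap.* By sign symmetry, $\Xi$ is diagonal in an eigenbasis of $\hat V$. Its entries are $\xi_j=\mathbb E(\hat\lambda_jY_j^2/\sum_l\hat\lambda_lY_l^2)$, where the expectation is over a standard normal vector $Y$. Using $1/x=\int_0^\infty e^{-sx}ds$ gives the representation of Dürre et al. (2016), and from it

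$$\xi_1-\xi_j=\int_0^\infty\frac{(\hat\lambda_1-\hat\lambda_j)\prod_l(1+2s\hat\lambda_l)^{-1/2}}{(1+2s\hat\lambda_1)(1+2s\hat\lambda_j)}\,ds\ge\frac{\hat\lambda_1-\hat\lambda_j}{(p+2)\hat\lambda_1}\ge\frac1{2(p+2)}\qquad(j\ge2).$$

Apply Lemma 2.1 in this basis. On $\mathcal A$, the leading eigenvectors of $T_{w^*}$ and $\hat V$ are within angle $Cn^{-2}$. The angle is a bounded metric on lines, so Minkowski's inequality yields

$$\big|\operatorname{MSPA}(T_{w^*};\Sigma)^{1/2}-\operatorname{MSPA}(\hat V;\Sigma)^{1/2}\big|=O(n^{-2}).\tag{7}$$

*Step 4: comparison.* The matrix $\Sigma^{1/2}V_0\Sigma^{1/2}$ has norm at most $p\lambda_1$, and its $(1,2)$ entry is $\sqrt{\lambda_1\lambda_2}\,(V_0)_{12}$. Lemma 2.1 and (B2) give $\operatorname{MSPA}(\hat V;\Sigma)\ge c/(n\kappa)\ge cn^{-3}$. Dividing (7) by the square root of this quantity proves (a). ∎

*Proof of (b).* If $\operatorname{cond}(V_0)\le2$, the eigenvalues of $V_0$ lie in $[1/2,2]$. For large $n$, Lemma 2.1 applied to $\Sigma_\delta^{1/2}V_0\Sigma_\delta^{1/2}$ then gives $\theta(\hat V)^2\le16\delta^2\sum_{j\ge2}(V_0)_{1j}^2$. The off-diagonal entries of $V_0$ have a common law, and $\delta^2\ge1/(C_*n^2)$. Hence

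$$\operatorname{MSPA}(\hat V;\Sigma_\delta)\le C\delta^2/n+O(n^{-4})=O(\delta^2/n).$$

Here $N^{1/p}=C_*^{-(p-1)/(2p)}\log n$. Choose $C_*\ge1$ so large that the exponential factor in Theorem 3.2 is at least $n^{-\epsilon/2}$. The ratio in (b) is then $O(\delta n^{\epsilon/2})$, uniformly in $w$, and $\delta\le n^{-1/(p-1)}(\log n)^2$. ∎

**Remark.** The rule $w^*$ shows that the lower bound is sharp. It is not offered as a replacement for $\hat V$, which it must compute first.

## 5 Comparison with Equal Weights

### 5.1 When weighting cannot help

**Theorem 5.1.** *Let $n\to\infty$ and $\delta\to0$, at any relative rate.*

*(a) $\operatorname{MSPA}(\mathrm{SCM};\Sigma_\delta)\sim\omega_p\delta/n$.*

*(b) If $N\to0$, then $\inf_w\operatorname{MSPA}(T_w;\Sigma_\delta)\sim\omega_p\delta/n$.*

*(c) Let $v$ be a probability vector depending only on $R_1,\dots,R_n$, with $n|v|^2\to\tau<\infty$ in probability. If the weight rule $w$ satisfies $\sqrt{1+N}\,|w-v|/|v|\to0$ in probability, then*

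$$\liminf\frac{\operatorname{MSPA}(T_w;\Sigma_\delta)}{\operatorname{MSPA}(\mathrm{SCM};\Sigma_\delta)}\ge\tau.$$

*Proof.* For equal weights, $\mathbb E|b|^2=n^{-1}\sum_ka_k\sim\omega_p\delta/n$. This gives the lower bound in (a).

For the upper bound, $\operatorname{tr}B$ is an average of $n$ independent variables in $[0,1]$, each with mean at most $C\delta$ by (3). Its fourth central moment is at most $C(\delta n^{-3}+\delta^2n^{-2})$. So $\mathbb P(\operatorname{tr}B>\epsilon)=o(\delta/n)$ for each fixed $\epsilon\in(0,1/2)$. Outside this event, Lemma 2.1 gives $\theta\le|b|/(1-2\epsilon)$. Letting $\epsilon\to0$ proves (a).

For (b) and (c), fix $\epsilon\in(0,1)$ and discard the low degrees. Put

$$K=\sum_{k>\epsilon/\delta}a_kP_k,\qquad G=\big(K(U_i^TU_j)\big)_{i,j}=K(1)\,\mathbb I+M.$$

The matrix $G$ is positive semidefinite, and $Q\ge w^TGw$. By Lemma 2.3, $K(1)\le C\delta$ and $\liminf K(1)/\delta\ge\omega_p-C\epsilon$.

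For $i\ne j$, the entry $M_{ij}$ has mean zero conditionally on $U_i$. Entries belonging to distinct unordered pairs are therefore uncorrelated. Their variance is

$$J=\sum_{k>\epsilon/\delta}\frac{a_k^2}{d_k}\le C\delta^2(\delta/\epsilon)^{p-2}K(1)\le C_\epsilon\,\delta^{p+1}.$$

Since $v$ is independent of the $U_i$,

$$\mathbb E\{(v^TMv)^2\mid v\}\le2J|v|^4,\qquad\mathbb E\{|Mv|^2\mid v\}\le nJ|v|^2\le C_\epsilon\delta^2N|v|^2.$$

Put $\Delta=w-v$ and $\eta=|\Delta|/|v|$. From $w^TGw\ge v^TGv+2\Delta^TGv$ we obtain

$$\frac Q{\delta|v|^2}\ge\frac{K(1)}\delta\Big(1+\frac{2\Delta^Tv}{|v|^2}\Big)-O_P(\delta^{(p-1)/2})-\eta\,O_P(\sqrt N).\tag{8}$$

This does not require any independence between $\Delta$ and $M$.

Under the hypothesis of (c), inequality (8) gives $nQ/\delta\ge(\omega_p-C\epsilon)\tau-o_P(1)$. As $Q\ge0$, Fatou's lemma gives the same lower bound for $\liminf n\mathbb EQ/\delta$. Now use Lemma 2.2 and part (a), and let $\epsilon\to0$.

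For (b), take any sequence of weight rules and let $v=(1/n,\dots,1/n)$. Then $\Delta^Tv=0$ and $\eta^2=n|w|^2-1$. There are two cases.

- On the event $n|w|^2\le N^{-1/2}$, the last term of (8) is $O_P(N^{1/4})$.
- On its complement, (5) gives $nQ/\delta\ge cN^{-1/2}-CN$, which tends to infinity.

Hence $nQ/\delta\ge\omega_p-C\epsilon-o_P(1)$, and we conclude as before. ∎

### 5.2 Depth-based weights

Depth weights typically approach their population values at rate $n^{-1/2}$. For such weights the failure begins at a spike of fixed size.

**Corollary 5.2.** *Let $w_i\propto W_{n,i}^2$ be a weight rule. Suppose that*

$$\sum_{i=1}^n\{W_{n,i}^2-h(R_i)\}^2=O_P(1)\tag{9}$$

*for a function $h\ge0$ with $0<\mathbb Eh(R_1)^2<\infty$. Put $\tau=\mathbb Eh(R_1)^2/\{\mathbb Eh(R_1)\}^2$. For every $\tau'<\tau$ there are $n_0$ and $\delta_0>0$ such that*

$$\operatorname{MSPA}(T_w;\Sigma_\delta)\ge\tau'\operatorname{MSPA}(\mathrm{SCM};\Sigma_\delta)\qquad\text{for all }n\ge n_0,\ \delta\le\delta_0.$$

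*Proof.* Take $v_i\propto h(R_i)$, using equal weights if all the $h(R_i)$ vanish. The law of large numbers gives $n|v|^2\to\tau$. By (9) and the Cauchy–Schwarz inequality, $\sum_iW_{n,i}^2=\sum_ih(R_i)+O_P(\sqrt n)$. Hence $|w-v|=O_P(1/n)$, and

$$(1+N)\,|w-v|^2/|v|^2=O_P(n^{-1}+\delta^{p-1}).$$

The law of $(w,v)$ does not depend on $\delta$. So Theorem 5.1(c) applies along every sequence with $n\to\infty$ and $\delta\to0$, which is equivalent to the claim. ∎

At normal data, the halfspace, Mahalanobis and projection depth weights of Majumdar and Chatterjee satisfy (9) with $h$ strictly increasing; see Supplement B. Thus $\tau>1$, and all three are strictly worse than the SCM for all sufficiently large samples and spikes.

## 6 The Limit Law under the Strongest Spikes

We use an identity of Pitman and Williams (1967), in the form of Lemma 3.1 of Pillai and Meng (2016). If $\Theta$ is uniform on $(-\pi,\pi]$, then $\sum_iw_i\tan(\Theta+\phi_i)$ is standard Cauchy for all fixed angles $\phi_i$ and every fixed probability vector $w$. Liu and Wang (2026) observed, in a testing problem, that the weights may depend on rotation invariants of the data. Our contribution here is the consequence for eigenvectors.

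**Theorem 6.1.** *Let $n\delta\to0$, with $n$ bounded or not. For any sequence of weight rules, the leading eigenvector $(\hat t,\hat y)$ of $T_w$ at $\Sigma_\delta$ satisfies*

$$\hat y/(\delta\hat t)\ \overset{\mathcal D}{\Rightarrow}\ y_1/t_1.$$

*The limit is the standard $(p-1)$-variate Cauchy law, which is the exact law of the left side when $n=1$.*

*Proof.* Put $Y=\sum_iw_iy_i/t_i$, and fix a unit vector $a\in\mathbb R^{p-1}$. In (1), let $O$ rotate the plane spanned by $e_1$ and $(0,a)$ through a uniform angle. The identity above shows that $a^TY$ is standard Cauchy. By the Cramér–Wold theorem, $Y$ has the law of $y_1/t_1$.

Next, $|\delta^{-1}f(t,y)-y/t|\le\delta^2/|t|^3$. Put $r=\sqrt{\delta/n}$. The probability that some $|t_i|<r$ is at most $Cnr=C\sqrt{n\delta}$. By (2),

$$\mathbb E\sum_iw_i\,\delta^2|t_i|^{-3}\,\mathbf 1\{|t_i|\ge r\}\le C\delta^2/r^2=Cn\delta.$$

Therefore $b/\delta-Y\to0$ in probability. By (3), $\|B\|\to0$ and $T_{11}\to1$ in probability, and hence $\|T_w\|\to1$. The formula for $\hat y/\hat t$ in Lemma 2.1 completes the proof. ∎

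## 7 Conclusions

For elliptical data with known center, nonnegative affine invariant weights can make the first sign-based principal component uniformly efficient over $\mathcal C(\kappa)$ up to condition numbers of order $\{n/(\log n)^p\}^{2/(p-1)}$, and no further. Weights that converge at the rate (9) to a nonconstant function of the radius already lose to the SCM at a fixed, sufficiently strong spike.

The obstruction comes from pairing Euclidean signs with weights that cannot see the shape of the distribution. It does not apply to weights based on Euclidean distances. Nor does it apply to estimators that standardize the signs themselves, such as Tyler's matrix or the affine equivariant proposal $\Sigma_*$ of Majumdar and Chatterjee. We have not determined the constant in the threshold, and we have not treated an estimated center, signed weights or growing dimension.

## Supplementary material

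### A Harmonic coefficients

*Proof of Lemma 2.3.* Put $\alpha=p/2\ge1$ and $\beta=\delta/\sqrt{1-\delta^2}\le2\delta$. On the sphere,

$$f(t,y)=\frac\delta{1-\delta^2}\,y\,g(t),\qquad g(t)=\frac t{t^2+\beta^2}=\int_0^\infty e^{-\beta s}\sin(st)\,ds.$$

Let $C_j^\alpha$ denote the Gegenbauer polynomial. Each coordinate of $y\,C_j^\alpha(t)$ is a spherical harmonic of degree $j+1$. For $j\ge1$,

$$\int|y|^2C_j^\alpha(t)^2\,d\sigma\asymp\frac{\Gamma(j+2\alpha)}{j!\,(j+\alpha)}\asymp j^{2\alpha-2}.$$

We use two Bessel function identities (Watson, 1944, §11.5 and §13.2):

$$e^{ist}=\Gamma(\alpha)(2/s)^\alpha\sum_{j\ge0}i^j(j+\alpha)J_{j+\alpha}(s)C_j^\alpha(t),\qquad\int_0^\infty e^{-zs}J_\nu(s)\,ds=\frac{e^{-\nu\operatorname{arsinh}z}}{\sqrt{1+z^2}}.$$

Insert $\Gamma(\alpha)s^{-\alpha}=\int_0^\infty x^{\alpha-1}e^{-xs}dx$. Fubini's theorem applies because $s^{-\alpha}J_{j+\alpha}(s)$ is bounded and $\beta>0$. For odd $j$, the coefficient of $C_j^\alpha$ in $g$ is therefore $\pm2^\alpha(j+\alpha)L_j$, where

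$$L_j=\int_0^\infty x^{\alpha-1}\,\frac{e^{-(j+\alpha)\operatorname{arsinh}(x+\beta)}}{\sqrt{1+(x+\beta)^2}}\,dx.$$

Consequently $a_{j+1}\asymp\delta^2(j^\alpha L_j)^2$.

For the lower bound, restrict the integral to $x\le1/j$ and use $\operatorname{arsinh}z\le z$. This gives $L_j\ge cj^{-\alpha}e^{-2j\delta}$.

For the upper bound, the integrand increases when $\beta$ is replaced by $0$. Substituting $x=\sinh z$ and using $\sinh z\le ze^z$ gives

$$L_j\le\int_0^\infty z^{\alpha-1}e^{-(j+1)z}\,dz=\Gamma(\alpha)(j+1)^{-\alpha}.$$

Finally, $t$ has density $(2\omega_p/\pi)(1-t^2)^{(p-3)/2}$ under $\sigma$. Parseval's identity and the substitution $t=\delta s$ give

$$\sum_ka_k=\int|f|^2d\sigma=\frac{2\omega_p}\pi\,\delta\int_{-1/\delta}^{1/\delta}\frac{s^2(1-\delta^2s^2)^{(p-1)/2}}{\{1+(1-\delta^2)s^2\}^2}\,ds.$$

The integrand is at most $s^2/(1+3s^2/4)^2$. So the integral is bounded, and it tends to $\pi/2$ by dominated convergence. ∎

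### B Verification of the conditions

**The sample covariance matrix.** Let the $Z_i$ be standard normal, and let $\hat V=n^{-1}\sum_iZ_iZ_i^T$. Bernstein's inequality for the entries gives (B1). The trace of $\hat V$ is independent of $V_0$, so

$$\mathbb E(V_0)_{12}^2=\frac{p^2\,\mathbb E\hat V_{12}^2}{\mathbb E(\operatorname{tr}\hat V)^2}=\frac p{np+2}.$$

This gives (B2).

**Tyler's estimator.** For $n>p$, almost surely $V_0\propto e^{-\hat A}$, where $\hat A$ minimizes $n^{-1}\sum_i\log(U_i^Te^AU_i)$ over symmetric matrices of trace zero. We use the convexity of this criterion along rays (see Wiesel, 2012). For such an $A$ with Frobenius norm $|A|_F=1$, put

$$\ell_A(s)=n^{-1}\sum_i\log(U_i^Te^{sA}U_i),\qquad E_n=n^{-1}\sum_iU_iU_i^T-\mathbb I/p.$$

Then $\ell_A'(0)\ge-|E_n|_F$. Each summand of $\ell_A''(s)$ is the variance of the eigenvalues of $A$ under an exponentially tilted probability vector. For $s\ge0$, tilting multiplies each probability by at least $e^{-2s}$, so $\ell_A''(s)\ge e^{-2s}\ell_A''(0)$.

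Now

$$\ell_A''(0)=n^{-1}\sum_i\{U_i^TA^2U_i-(U_i^TAU_i)^2\}$$

is a quadratic form in $A$ with mean $1/(p+2)$. Apply Hoeffding's inequality to its finitely many coefficients. Outside an event of probability $Ce^{-cn}$, it exceeds $1/\{2(p+2)\}$ for all such $A$, and then $\ell_A'(s)\ge-|E_n|_F+cs$ on $[0,1]$. By convexity, $|\hat A|_F\le|E_n|_F/c$ whenever $|E_n|_F<c$.

Hoeffding's inequality for $E_n$ now gives (B1), and $\mathbb E|E_n|_F^2\le1/n$ gives the upper bound in (B2). The lower bound follows from Fatou's lemma and the limit $\sqrt n\,(V_0)_{12}\Rightarrow N(0,1+2/p)$ of Tyler (1987).

**Depth weights at normal data.** By invariance, take $\Sigma=\mathbb I$. The three weights take values in $[0,1]$ after scaling. For (9) it therefore suffices to show that they converge uniformly in $x$ at rate $n^{-1/2}$.

Halfspaces form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly at this rate. This settles the halfspace weight, which is one minus the halfspace depth.

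The other two weights have the form $\psi(\rho_n(x))$:

- For Mahalanobis depth, $\rho_n$ is the sample Mahalanobis distance and $\psi(s)=s^2/(1+s^2)$.
- For projection depth, $\rho_n$ is the sample projection outlyingness and $\psi(s)=s/(1+s)$.

The sample mean and covariance converge at rate $n^{-1/2}$. So do the projected medians and median absolute deviations, uniformly in the direction, by the halfspace bound and the positivity of the normal density. In both cases, therefore,

$$\sup_x\frac{|\rho_n(x)-\rho(x)|}{1+\rho(x)}=O_P(n^{-1/2}),$$

where $\rho(x)$ is a positive multiple of $|x|$. Since $(1+s)\psi'(s)$ is bounded, the weights converge uniformly at the required rate. All three limits are strictly increasing functions of $|x|$, so $\tau>1$ in Corollary 5.2.
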